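\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Completion Time in Two-user Channels:\\ A Short Proof Without Single-Letterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two users send files of fixed sizes over a shared channel, the completion time region lists the pairs of times at which they can finish. Liu and Erkip determined this region for the discrete memoryless multi-access channel. It is achieved by a joint phase followed by a single-user phase, and it is the union of two convex sets whose boundaries can be read off from the capacity region. This paper gives a short proof of their theorem. The converse uses one inequality per user, with no sum-rate bound and no single-letterization, and each convex set is obtained as the epigraph of a function of one variable. The only coding theorem used is the point-to-point one. The same proof expresses the completion time region of every two-user discrete memoryless broadcast or interference channel, with private messages and without feedback or cooperation, in terms of its capacity region. It also extends to the Gaussian channels under expected per symbol power constraints.
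\end{abstract}

\section{Introduction}
A capacity region describes users who always have more data to send. A user with a single file eventually stops, and the other user then has the channel to itself. Consider the binary adder channel $Y=X_1+X_2$, whose capacity region is given by $r_1\le1$, $r_2\le 1$, $r_1+r_2\le 3/2$, and give each user a file of $m$ bits. If the users finish together, they need $4m/3$ channel uses. They can instead operate at rates $(1,1/2)$ until user 1 is done, after which user 2 continues at rate $1$. The finishing times are then $(m,3m/2)$, which have a smaller sum. By symmetry $(3m/2,m)$ is also possible, while the midpoint $(5m/4,5m/4)$ is not.

Liu and Erkip \cite{LE} showed that two-phase schemes of this kind are optimal for every discrete memoryless multi-access channel (DM-MAC), and described the resulting \emph{completion time region} \cite[Theorems 1 and 2]{LE}. Their proof first finds the capacity region for codewords of unequal lengths. This requires multi-letter bounds on the two rates and on their sum, which are then single-letterized with a common time-sharing variable. Rates are next converted to times through a pair of rational maps. Convexity of each half of the region is shown by interleaving four coding schemes, and the boundary is identified by a further achievability and converse argument.

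In this paper, two observations replace these steps. First, cut an arbitrary code at the moment the first user finishes. The part before the cut need not be decodable, but the amounts of information that it conveys to the two decoders form, per channel use, a point of the ordinary capacity region. The part after the cut serves only one user. Fano's inequality, applied once to each user, then gives the converse. Second, fix the delay $s$ between the two completions and let $T(s)$ be the shortest possible joint phase. Then $T$ is convex, and half of the completion time region is its epigraph. Convexity and all three pieces of the boundary follow together.

Neither observation uses a formula for the capacity region. The proof therefore applies unchanged to arbitrary two-user discrete memoryless broadcast channels (DM-BC) and interference channels (DM-IC). For these channels it reduces the completion time problem exactly to the capacity problem, which it does not solve.

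The formulation, the two-phase scheme and the DM-MAC theorem are taken from \cite{LE} and its conference version \cite{LEmac}, which build on the scheduling work of Raj, Telatar and Tse \cite{Raj}. Musy \cite{Musy} had obtained the same two-phase rate region for variable-length DM-MAC codes with a fixed decoding order, also by single-letterizing three bounds. Degraded broadcast channels and Gaussian interference channels are treated in \cite{LEbc}, with converses specific to each class. Langberg and Effros \cite{Langberg} study multi-phase inner bounds for general networks. The tools used here are classical. Lemma \ref{lem:block} is the direct half of Ahlswede's limiting expression for the capacity region \cite{Ahlswede} (see \cite{Meulen} for broadcast channels), and $T$ is built from Minkowski's gauge function \cite{Rockafellar}. Our contribution is to use that direct result as the converse for unequal completion times, and to obtain the geometry from the gauge.

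Section II gives the definitions, and Section III contains the whole proof. Section IV, which is not needed for the main theorem, treats Gaussian channels. Section V concludes.

\emph{Notation}: Logarithms are binary, $[x]^+=\max\{x,0\}$ and $\gamma(x)=\frac12\log(1+x)$. Vectors are compared coordinatewise, and $t\mC=\{t\br:\br\in\mC\}$.

\section{Problem Formulation and Preliminaries}

\subsection{Codes and Completion Time}
A DM-IC is a memoryless channel $p(y_1,y_2|x_1,x_2)$ with finite alphabets. A DM-MAC is the special case $Y_1=Y_2=Y$. A DM-BC $p(y_1,y_2|x)$ has a single input. There is no feedback or cooperation.

\begin{definition}
An $(\mathbf M,\mathbf n)$ \emph{code} carries independent messages $W_i$, uniform on $\{1,\dots,M_i\}$, $i=1,2$. In a DM-MAC or DM-IC, the input $X_{i,t}$ is a function of $W_i$ for $t\le n_i$, and is a symbol fixed in advance for $t>n_i$. In a DM-BC, the input $X_t$ is a function of those $W_i$ for which $t\le n_i$. Decoder $i$ estimates $W_i$ from $Y_i^{n_i}$. The probability that at least one estimate is wrong is denoted by $P_e$.
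\end{definition}

\begin{definition}\label{def:time}
Let $\btau=(\tau_1,\tau_2)\ge\mathbf 0$. A pair $\bd\in(0,\infty)^2$ is \emph{achievable} for $\btau$ if there are codes, indexed by $m\to\infty$, with
\[
n_i=md_i+o(m),\qquad \log M_i\ge m\tau_i-o(m),\qquad P_e\to0 .
\]
The \emph{completion time region} $\mD^*$ is the closure of the set of achievable pairs. Its subregions are $\mD_1^*=\mD^*\cap\{d_1\le d_2\}$ and $\mD_2^*=\mD^*\cap\{d_1\ge d_2\}$.
\end{definition}

The scaling factor $m$ is common to both users, as in \cite{LEmac} and in the proof of \cite[Lemma 1]{LE}. Requiring exactly $\lceil 2^{m\tau_i}\rceil$ messages gives the same $\mD^*$. Indeed, a deficit of $o(m)$ bits is removed by stretching time by a factor arbitrarily close to $1$. Surplus messages can be discarded, one user at a time and worst first, without increasing $P_e$.

\subsection{Capacity Region}
The capacity region $\mC$ is the set of $\br\ge\mathbf 0$ for which there are codes with $n_1=n_2=n$, $\log M_i\ge nr_i-o(n)$ and $P_e\to0$. It is bounded by Fano's inequality, closed by a diagonal argument, and convex by time sharing. It is also \emph{down-closed}: $\mathbf 0\le\br'\le\br\in\mC$ implies $\br'\in\mC$. Put
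\[
r_i^*=\max_{\br\in\mC}r_i ,
\]
so that $(r_1^*,0)$ and $(0,r_2^*)$ lie in $\mC$.

\begin{remark}
For a DM-MAC, the Ahlswede--Liao theorem \cite[Section 15.3]{Cover} states that $\mC$ is the set of $\br\ge\mathbf0$ with
\[
r_1\le I(X_1;Y|X_2,Q),\quad r_2\le I(X_2;Y|X_1,Q),\quad r_1+r_2\le I(X_1,X_2;Y|Q)
\]
for some $p(q)p(x_1|q)p(x_2|q)$. Hence $r_i^*=\max_{\psi}\max_{p(x_i)}I(X_i;Y|X_j=\psi)$ for $j\ne i$. Thus $\mC$ and $r_i^*$ are the objects that appear in \cite{LE}. Our proofs do not use these formulas.
\end{remark}

\subsection{Point-to-Point Random Coding}
We use Shannon's theorem in the following form \cite{Shannon}. Let $p(v|u)$ be a memoryless channel with finite input alphabet, let $U\sim p(u)$, and let $0\le\rho<I(U;V)$. Draw $\lceil2^{k\rho}\rceil$ codewords of length $k$ with i.i.d.\ letters from $p(u)$. Then there is a decoding rule whose error probability, averaged over the message and the codebook, tends to $0$ as $k\to\infty$.

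To recall why, fix $\rho<\rho'<I(U;V)$ and decode to the unique codeword with $\prod_l p(v_l|u_l)/p(v_l)>2^{k\rho'}$. The transmitted word passes this test with probability tending to $1$, by the law of large numbers. Each other word passes with probability at most $2^{-k\rho'}$, by Markov's inequality. The output alphabet need not be finite.

\section{Completion Time Region of a Discrete Memoryless Channel}
Throughout this section the channel is a DM-MAC, a DM-BC or a DM-IC.

\subsection{Optimality of Two Phases}

\begin{lemma}\label{lem:block}
Let independent uniform messages $W_1,W_2$ be sent by arbitrary encoders of length $n$. Then, whether or not the messages can be decoded,
\[
\big(I(W_1;Y_1^n),\,I(W_2;Y_2^n)\big)\in n\,\mC .
\]
\end{lemma}

\begin{IEEEproof}
Regard the encoders followed by $n$ channel uses as one use of a new channel with inputs $W_1,W_2$. Choose $0\le\rho_i<I(W_i;Y_i^n)$. If this mutual information is zero, take $\rho_i=0$, which leaves nothing to decode. Give user $i$ a random codebook of $\lceil2^{k\rho_i}\rceil$ words of length $k$ for the new channel, with all letters of both codebooks independent and uniform.

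The word sent by the other user has i.i.d.\ uniform letters and is independent of user $i$'s codebook and message. So user $i$ faces the memoryless point-to-point channel $p(y_i^n|w_i)$. By Section II-C, the sum of the two error probabilities, averaged over the codebooks, tends to $0$. Some pair of codebooks does at least as well as the average. This gives reliable codes of length $kn$, and other lengths are reached by padding. Hence $(\rho_1,\rho_2)/n\in\mC$, and the claim follows because $\mC$ is closed.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
For $\btau\ge\mathbf 0$ and $\bd\in(0,\infty)^2$, let
\[
d_0=\min\{d_1,d_2\},\qquad b_i=\big[\tau_i-(d_i-d_0)r_i^*\big]^+,\quad i=1,2 .
\]
Then $\bd$ is achievable for $\btau$ if and only if $\bb\in d_0\,\mC$.
\end{theorem}

\begin{IEEEproof}
For achievability, assume by symmetry that $d_1\le d_2$. In the first $\lfloor md_1\rfloor$ channel uses, employ a code of rates $\bb/d_1\in\mC$. If $d_2>d_1$, follow it with a code of length $\lfloor m(d_2-d_1)\rfloor$ and rates $(0,r_2^*)$. In this second code, freeze user 1's message at a value whose conditional error probability is at most the average. User 1 finishes in the first phase with $m\tau_1-o(m)$ bits. User 2 delivers at least $m\big(b_2+(d_2-d_1)r_2^*\big)-o(m)\ge m\tau_2-o(m)$ bits in total. The error probability vanishes by the union bound.

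For the converse, take codes as in Definition \ref{def:time} and let $n_0=\min\{n_1,n_2\}$. Split $Y_i^{n_i}$ into a head $Y_i'$ of length $n_0$ and a possibly empty tail $Y_i''$. During the tail the channel input depends only on $W_i$. Since the channel is memoryless, $Y_i'-W_i-Y_i''$ is a Markov chain, and so $I(W_i;Y_i''|Y_i')\le I(W_i;Y_i'')$. Fano's inequality and the chain rule give
\begin{equation}\label{eq:fano}
m\tau_i-o(m)\le I(W_i;Y_i')+I(W_i;Y_i''),\qquad i=1,2 .
\end{equation}
Lemma \ref{lem:block}, applied to the tail, gives $I(W_i;Y_i'')\le(n_i-n_0)r_i^*$. As mutual information is nonnegative, (\ref{eq:fano}) yields
\[
I(W_i;Y_i')\ge mb_i-o(m),\qquad i=1,2 .
\]
Lemma \ref{lem:block}, applied to the head, shows that the pair of left sides lies in $n_0\mC$. Since $n_0/m\to d_0$ and $\mC$ is closed and down-closed, $\bb/d_0\in\mC$.
\end{IEEEproof}

\begin{remark}
The $c$-constrained capacity region of \cite{LE} concerns the rates $R_i=\lim\frac1{n_i}\log M_i$ of codes with $n_1/n_2\to c$. Take $m=n_2$, $\bd=(c,1)$ and $\btau=(cR_1,R_2)$, and note that the converse above holds along any subsequence of $m$. Theorem \ref{thm:two} then reads
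\[
\big(R_1,[\tfrac1cR_2-(\tfrac1c-1)r_2^*]^+\big)\in\mC\ \text{ for }c\le1,\qquad
\big([cR_1-(c-1)r_1^*]^+,R_2\big)\in\mC\ \text{ for }c\ge1 .
\]
For a DM-MAC this is \cite[Theorem 1]{LE}.
\end{remark}

\subsection{Shape of the Region}
Assume now that $\tau_i>0$ and $r_i^*>0$ for $i=1,2$, as is implicit in \cite[Theorem 2]{LE}. The \emph{outer boundary} of $\mC$ consists of the last point of $\mC$ on each ray from the origin into the closed quadrant. It runs from $\br_A=(0,r_2^*)$ to $\br_B=(r_1^*,0)$, and it meets the ray through $\btau$ at a point $\br_C$. For $\{i,j\}=\{1,2\}$, let $G_i$ send $\br$ to the pair $\bd$ given by
\begin{equation}\label{eq:G}
d_i=\frac{\tau_i}{r_i},\qquad d_j=\frac{\tau_j}{r_j^*}+\frac{(r_j^*-r_j)\tau_i}{r_j^*r_i}.
\end{equation}
Put $\bd_A=G_2(\br_A)$, $\bd_B=G_1(\br_B)$ and $\bd_C=G_1(\br_C)=G_2(\br_C)$.

\begin{theorem}\label{thm:shape}
Let $\tau_i,r_i^*>0$ for $i=1,2$. Then $\mD^*=\mD_1^*\cup\mD_2^*$, and each $\mD_i^*$ is closed, unbounded and convex. The boundary of $\mD_1^*$ consists of
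\begin{enumerate}
\item the upward vertical ray from $\bd_B$,
\item the ray from $\bd_C$ in the direction $(1,1)$,
\item the image under $G_1$ of the outer boundary of $\mC$ between $\br_B$ and $\br_C$.
\end{enumerate}
The boundary of $\mD_2^*$ consists of the rightward horizontal ray from $\bd_A$, the same ray from $\bd_C$, and the image under $G_2$ of the outer boundary between $\br_A$ and $\br_C$.
\end{theorem}

For a DM-MAC this is \cite[Theorem 2]{LE}. (The subregions are called ``open'' there. They are closed by definition, so we read this as ``unbounded''.)

\begin{IEEEproof}
For $\bx\ge\mathbf 0$, let $N(\bx)=\min\{t\ge0:\bx\in t\mC\}$ be the gauge of $\mC$. Since $\mC$ is compact, convex and down-closed, $N$ is positive away from $\mathbf 0$, homogeneous, subadditive and nondecreasing. Also $N(\bx)\le x_1/r_1^*+x_2/r_2^*$. Hence $N$ is convex and continuous. We have $\bx\in t\mC$ exactly when $N(\bx)\le t$, and the outer boundary of $\mC$ is $\{N=1\}$.

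Write a pair with $d_1\le d_2$ as $(t,t+s)$ with $s\ge0$. By Theorem \ref{thm:two}, it is achievable exactly when
\begin{equation}\label{eq:T}
t\ \ge\ T(s):=N\big(\tau_1,[\tau_2-sr_2^*]^+\big).
\end{equation}
The function $T$ is positive and continuous. It is convex, being a nondecreasing convex function of a convex function. So in the linear coordinates $(s,t)$, the achievable pairs with $d_1\le d_2$ form the epigraph of $T$, which is closed, unbounded and convex. The same holds with the users exchanged. Thus the closure in Definition \ref{def:time} adds nothing, and $\mD_1^*$ is this epigraph.

The boundary of the epigraph is the graph of $T$ together with the half-line $s=0$, $t\ge T(0)$. For $0\le s\le\tau_2/r_2^*$, put
\[
\br(s)=\frac{(\tau_1,\ \tau_2-sr_2^*)}{T(s)} .
\]
Then $N(\br(s))=1$, and the ratio $r_2(s)/r_1(s)$ falls continuously from $\tau_2/\tau_1$ to $0$. So $\br(s)$ traces the outer boundary from $\br_C$ to $\br_B$. Solving for $T(s)$ and $s$ gives
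\[
T(s)=\frac{\tau_1}{r_1},\qquad s=\frac{\tau_2-\tau_1r_2/r_1}{r_2^*},
\]
that is, $(T(s),T(s)+s)=G_1(\br(s))$. This part of the graph is item 3, and its endpoints are $\bd_C$ and $\bd_B$. For $s\ge\tau_2/r_2^*$ the function $T$ is constant, so the rest of the graph is item 1. The half-line $s=0$, $t\ge T(0)$ is item 2. Exchanging the users gives the statement for $\mD_2^*$.
\end{IEEEproof}

\section{Completion Time Region of Gaussian Channels}
Consider the Gaussian multi-access channel $Y=X_1+X_2+Z$, the broadcast channel $Y_i=\sqrt{h_i}X+Z_i$, and the interference channel $Y_1=X_1+\sqrt bX_2+Z_1$, $Y_2=\sqrt aX_1+X_2+Z_2$, all with i.i.d.\ unit-variance Gaussian noise. As in \cite{LE}, impose expected per symbol power constraints: at every time $t$, $E[X_{i,t}^2]\le P_i$, or $E[X_t^2]\le P$ for the broadcast channel. The powers are positive, and the expectation is over the messages. Both $\mC$ and $\mD^*$ are defined using codes that meet these constraints.

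Here $r_i^*$ is the point-to-point capacity of user $i$, namely $\gamma(P_i)$, or $\gamma(h_iP)$ for the broadcast channel. It is attained when the other user is silent. It cannot be exceeded, because the point-to-point converse gives
\begin{equation}\label{eq:p2p}
I(W_i;Y_i^n)\le I(W_i;Y_i^n|W_j)\le nr_i^*,\qquad j\neq i.
\end{equation}

\begin{proposition}
Theorems \ref{thm:two} and \ref{thm:shape} hold for these three channels under expected per symbol power constraints.
\end{proposition}

\begin{IEEEproof}
Concatenating codes preserves the constraints, so $\mC$ is again compact, convex and down-closed. In the second phase of the achievable scheme, use a point-to-point code with the finished user silent. It remains only to check Lemma \ref{lem:block} for encoders that meet the constraints.

If either mutual information is zero, the lemma follows from (\ref{eq:p2p}). Otherwise, scale all inputs by $\sqrt{1-\eta}$ for a small $\eta>0$. Apply the same random construction with $\rho_1,\rho_2>0$, and let $L_i=\lceil2^{k\rho_i}\rceil$.

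At a given time, the power of an input is an average of $L_1L_2$ bounded terms, one for each message pair. Its mean over the codebooks is at most $1-\eta$ times the limit. Terms that share neither message are independent, so its variance is $O(1/L_1+1/L_2)$. By Chebyshev's inequality and a union bound over the $kn$ times, all constraints hold with probability tending to $1$. Hence some reliable pair of codebooks meets them, and padding can be done with zeros. Finally let $\eta\to0$. The two mutual informations are continuous in $\eta$, because there are finitely many signal points and the noise is Gaussian.
\end{IEEEproof}

\begin{corollary}
Let $\tau_1,\tau_2>0$, $\gamma_i=\gamma(P_i)$ and $\gamma_{12}=\gamma(P_1+P_2)$. Under expected per symbol power constraints, the completion time region of the Gaussian multi-access channel is the set of $\bd$ with
\[
\gamma_1d_1\ge\tau_1,\qquad \gamma_2d_2\ge\tau_2,\qquad
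\gamma_1d_1+\gamma_2d_2-(\gamma_1+\gamma_2-\gamma_{12})\min\{d_1,d_2\}\ge\tau_1+\tau_2 .
\]
\end{corollary}

\begin{IEEEproof}
The capacity region is the pentagon $r_1\le\gamma_1$, $r_2\le\gamma_2$, $r_1+r_2\le\gamma_{12}$ \cite[Section 15.3]{Cover}. For $d_1\le d_2$, Theorem \ref{thm:two} requires
\[
\tau_1\le\gamma_1d_1,\qquad b_2\le\gamma_2d_1,\qquad \tau_1+b_2\le\gamma_{12}d_1,
\]
where $b_2=[\tau_2-(d_2-d_1)\gamma_2]^+$. Given the first inequality, the other two hold whenever $b_2=0$, so the positive part may be dropped. Rearranging gives the claim. The case $d_1\ge d_2$ is symmetric.
\end{IEEEproof}

\begin{remark}
Since $\gamma_1+\gamma_2>\gamma_{12}$, the last condition of the corollary says that at least one of two linear inequalities holds. Both inequalities are listed in Case II of \cite[Corollary 2]{LE}. They should be read there as alternatives, in agreement with the non-convexity pointed out in that paper.
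\end{remark}

\section{Conclusions and Discussions}
\subsection{Summary}
The completion time theorem of Liu and Erkip follows from the single inequality (\ref{eq:fano}) for each user, from the fact that the mutual informations of any pair of encoders form an achievable rate pair, and from the epigraph description (\ref{eq:T}). Because the capacity region is never computed, one proof covers all two-user discrete memoryless multi-access, broadcast and interference channels.

\subsection{Scope of the Argument}
The converse relies on the Markov chain $Y_i'-W_i-Y_i''$. With three users, a second unfinished message can influence both the head and the tail, and the chain can fail. It can also fail with feedback or a relay, and \cite[Section VII]{LE} gives a relay example against two-phase operation. We make no claim about these settings. We have also not revisited the weighted sum optimization or the block power constraint studied in \cite[Sections V and VI]{LE}.

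\end{document}
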